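\documentclass[12pt,fleqn]{article}

\usepackage{amsmath,amsthm,amssymb}
\usepackage[comma]{natbib}

\newcommand{\BF}{{\rm BF}}
\newcommand{\FDR}{{\rm FDR}}
\newcommand{\FDP}{{\rm FDP}}
\newcommand{\BFDR}{\overline{\rm FDR}}
\newcommand{\E}{{\rm E}}
\newcommand{\Yv}{\boldsymbol{Y}}
\newcommand{\Yva}{\boldsymbol{\mathcal{Y}}}
\newcommand{\Zv}{\boldsymbol{\mathcal{Z}}}
\newcommand{\Nc}{\mathcal{N}}

\newtheorem{prop}{PROPOSITION}
\newtheorem{corollary}{COROLLARY}
\numberwithin{equation}{section}

\begin{document}
\title{\large \bf A Short Proof of Robust Bayesian FDR Control, with Counterexamples to Its Strongest Forms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Wen's robustness theorem asserts that a multiple testing rule built from Bayes factors controls the false discovery rate (FDR) asymptotically, even if the alternative models are wrong. We give a proof of a few lines, which bounds the realized number of false discoveries and never computes a true posterior probability. It yields frequentist control at every level $\alpha$, and the Bayesian assertion $\Pr(\BFDR\le\alpha)\to1$ at every irrational level. At rational levels it yields the Bayesian assertion with an arbitrarily small margin. A Gaussian example shows that the margin is necessary: as originally stated, the assertion is false at every rational level. The same example shows that the number of tests cannot grow arbitrarily fast with the sample size.
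\end{abstract}

\section{Introduction}

A common Bayesian way of controlling the false discovery rate \citep{BH1995} is to rank hypotheses by their posterior null probabilities, and to reject for as long as the running average stays below the target level \citep{Newton2004,Mueller2004,Sun2007}. The guarantee is immediate when the model is correct. In applications such as expression quantitative trait loci mapping, however, the alternative model is at best an approximation. \cite{Wen2013} proposed to combine working Bayes factors with an upper estimate of the proportion of nulls. The main theorem of that paper, its Proposition 1, states that this rule controls both the frequentist and the Bayesian FDR asymptotically, provided that the Bayes factors are consistent under the null.

The only proof known to us is the original one. It introduces the Bayes factors of the true model, invokes their consistency under both hypotheses, splits the posterior integral over the null proportion, and compares the true and working posterior probabilities test by test. The proof given here needs none of these four steps. It consists of one deterministic inequality for the false discovery proportion, followed by Markov's inequality.

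The test-by-test comparison in the original proof also has a gap, and the statement itself needs a correction. At a rational level $\alpha$, the Bayesian FDR can exceed $\alpha$ by a vanishing amount with non-vanishing probability. At such levels we therefore prove the bound $\alpha+\epsilon$ for every $\epsilon>0$, and recover the bound $\alpha$ under an additional condition. As in the original proof, the sample size tends to infinity before the number of tests does. We show that neither qualification can be dropped under the original hypotheses.

The closest idea in the literature is due to \citet[Section 2.3]{Abraham2022}. For the same type of rule in the sparse Gaussian sequence model, they show that the FDR approaches the target level because the rejected nulls have working null probabilities near one. Our inequality is an elementary, model-free form of that mechanism; their harder regime requires concentration of the estimated weight and of the threshold. \cite{Chandra2016} study misspecified Bayesian multiple testing with a fixed number of hypotheses, by means of posterior convergence theory. \cite{Wen2018} relates Bayesian and frequentist FDR control when the mixture density is correctly specified or consistently estimated. Our proofs use no result from these papers or from \cite{Wen2013}.

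Section 2 fixes the model and the meaning of the limits. Section 3 presents the inequality, the theorem and two refinements. Section 4 contains the counterexamples, and Section 5 concludes. The theorem is proved in Appendix A, which does not depend on the other appendices.

\section{Notation and Setup}

We work in the hierarchical mixture model of \cite{Wen2013}. There are $m$ tests with data $\Yva=(\Yv_1,\dots,\Yv_m)$, and $n$ denotes the smallest sample size among them. The null proportion $\pi_0$ has an arbitrary fixed prior on $(0,1)$; a point mass corresponds to a fixed $\pi_0$. The latent indicators $\Zv=(Z_1,\dots,Z_m)$ satisfy
\begin{equation}
 Z_i\mid\pi_0\ \stackrel{\rm i.i.d.}{\sim}\ {\rm Bernoulli}(1-\pi_0),
\end{equation}
and $\Nc:=\{i:Z_i=0\}$ is the set of true nulls. Given $(\Zv,\pi_0)$, the $\Yv_i$ are independent, with density $p_i^0$ if $Z_i=0$ and $p_i^{1*}$ if $Z_i=1$.

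The analyst computes a working Bayes factor $\BF_i$, typically $p_i^1(\Yv_i)/p_i^0(\Yv_i)$ with $p_i^1\ne p_i^{1*}$. For our purposes it may be any non-negative function of $\Yv_i$. Given an estimator $\hat\pi_0=\hat\pi_0(\Yva)\in[0,1]$, put
\begin{equation}\label{vhat}
 \hat v_i:=\frac{(1-\hat\pi_0)\BF_i}{\hat\pi_0+(1-\hat\pi_0)\BF_i},
\end{equation}
with any value in $[0,1]$ if the ratio is indeterminate. For a level $\alpha\in(0,1)$, Wen's rule rejects the set $R=\{i:\hat v_i>t\}$, where $t\in[0,1]$ is the smallest threshold for which
\begin{equation}\label{budget}
 \sum_{i\in R}(1-\hat v_i)\le\alpha D,\qquad D:=|R|.
\end{equation}
The false discovery proportion, the Bayesian FDR and the frequentist FDR are
\begin{equation}
 \FDP:=\frac{|R\cap\Nc|}{D\vee1},\qquad \BFDR:=\E(\FDP\mid\Yva),\qquad \FDR:=\E(\FDP).
\end{equation}
All probabilities and expectations refer to the true model.

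The original statement asks that both the sample size and the number of true nulls be large. Since $\pi_0>0$, the second requirement amounts to $m\to\infty$. The original proof lets $n\to\infty$ in each test and then sums over the tests, which treats $m$ as fixed in that step. Accordingly, for a quantity $x_{m,n}$ we write
\begin{equation}\label{limit}
 x_{m,n}\rightsquigarrow x\quad\mbox{if}\quad\lim_{m\to\infty}\ \limsup_{n\to\infty}\,|x_{m,n}-x|=0.
\end{equation}
Simultaneous limits are treated in Sections 3.3 and 4.

\section{Robust Control by Counting False Discoveries}

\subsection{General Approach}

Condition (\ref{budget}) can be read as a budget: rejecting hypothesis $i$ costs $1-\hat v_i$, and the total cost is at most $\alpha D$. A true null has a small Bayes factor, so rejecting it costs almost one unit. The rule can therefore afford little more than $\alpha D$ of them. The alternatives enter only through the fact that their costs are non-negative.

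To make this precise, let $M:=\max_{i\in\Nc}\BF_i$, with $M=0$ if $\Nc$ is empty. By (\ref{budget}), and because $\hat v_i\le\BF_i/\hat\pi_0$ in (\ref{vhat}), we have whenever $\hat\pi_0>0$
\begin{equation}\label{key}
 \FDP=\frac{\sum_{i\in R\cap\Nc}\{(1-\hat v_i)+\hat v_i\}}{D\vee1}
 \ \le\ \alpha+\frac{\sum_{i\in R\cap\Nc}\hat v_i}{D\vee1}
 \ \le\ \alpha+\frac{M}{\hat\pi_0}.
\end{equation}
Both error rates are averages of the FDP, so this one inequality controls both.

\begin{prop}\label{main}
Assume the two conditions of \cite{Wen2013}:
\begin{enumerate}
 \item for each $i$, $\BF_i\to0$ in probability given $Z_i=0$, as $n\to\infty$;
 \item $\Pr(\hat\pi_0\ge\pi_0\mid\pi_0)\rightsquigarrow1$ for every $\pi_0\in(0,1)$.
\end{enumerate}
Then, whatever the true alternatives are,
\begin{enumerate}
 \item[(a)] $\Pr(\FDP\le\alpha)\rightsquigarrow1$ and $(\FDR-\alpha)_+\rightsquigarrow0$;
 \item[(b)] $\Pr(\BFDR\le\alpha+\epsilon)\rightsquigarrow1$ for every $\epsilon>0$, and also for $\epsilon=0$ if $\alpha$ is irrational.
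\end{enumerate}
\end{prop}

Appendix A derives the proposition from (\ref{key}). The first assertion of (a) concerns the realized FDP and is stronger than the original frequentist claim. The argument applies to every data-dependent set $R$ satisfying (\ref{budget}). Unlike the original one, it does not require the true alternatives to be distinguishable from the nulls.

\subsection{Control at the Exact Level}

By Proposition \ref{main}, running the rule at any level $\alpha'<\alpha$ gives $\Pr(\BFDR\le\alpha)\rightsquigarrow1$. It also gives $\FDR<\alpha$ once $m$, and then $n$, are large enough. In two common situations no reduction of the level is needed. Write $\BF_i^*:=p_i^{1*}(\Yv_i)/p_i^0(\Yv_i)$ for the true Bayes factor.

\begin{corollary}\label{exact}
Assume condition 1, and let $\alpha\in(0,1)$ be arbitrary.
\begin{enumerate}
 \item[(a)] Suppose that $\hat\pi_0\ge1/m$ whenever $\min_i\BF_i<1$. Then, for every $m$, $\FDR<\alpha$ for all sufficiently large $n$.
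 \item[(b)] Suppose that condition 2 holds, that $0<\BF_i^*<\infty$ almost surely, and that for all $i\ne j$, as $n\to\infty$,
 \begin{equation}\label{asym}
  (\BF_i^*\wedge1)\,\BF_j^*\to\infty\ \mbox{ in probability given }Z_i=0,\ Z_j=1.
 \end{equation}
 Then $\Pr(\BFDR\le\alpha)\rightsquigarrow1$.
\end{enumerate}
\end{corollary}

The proof is in Appendix B. Part (a) covers Wen's EBF estimator $d_0/m$, where $d_0$ is the largest $d$ such that the $d$ smallest Bayes factors have mean below one.

Condition (\ref{asym}) says that evidence for a true alternative accumulates faster than evidence for a true null. This asymmetry is well known for local priors \citep{Johnson2010}. For instance, take $n$ observations from ${\rm N}(\mu,1)$ with sample mean $\bar Y$, where $\mu=0$ under the null and $\mu\sim{\rm N}(0,\tau^2)$ under the true alternative. Then
\[
 \BF^*=(1+n\tau^2)^{-1/2}\exp\left\{\frac{n^2\tau^2\bar Y^2}{2(1+n\tau^2)}\right\}
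\]
is never below $(1+n\tau^2)^{-1/2}$ and grows exponentially when $\mu\ne0$, so (\ref{asym}) holds.

\subsection{Finite Samples and Simultaneous Limits}

Taking expectations of the middle bound in (\ref{key}) gives a result that involves no limit. Let
\[
 \rho:=\frac1m\sum_{i=1}^m\E(\BF_i\wedge1\mid Z_i=0).
\]
Condition 1 says exactly that each term of this average tends to zero.

\begin{prop}\label{finite}
For all $m$ and $n$, and every constant $d\ge1$,
\[
 \FDR-\alpha\ \le\ \E(\BFDR-\alpha)_+\ \le\ \Pr(\hat\pi_0<\pi_0)+\Pr(0<D<d)+\frac{m\rho}{d}.
\]
\end{prop}

The proof is in Appendix C. Consider any sequence of pairs $(m,n)$ along which $m\to\infty$ and $\Pr(\hat\pi_0<\pi_0)\to0$. The choice $d=1$ shows that both error rates are asymptotically controlled if $m\rho\to0$. If the rule rejects at least a fixed fraction $c>0$ of the hypotheses with probability tending to one, the choice $d=cm$ shows that $\rho\to0$ suffices, however fast $m$ grows.

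\section{Counterexamples: Testing Normal Means}

We now show that three stronger readings of the original statement are false. Let each test consist of $n\ge2$ independent ${\rm N}(\mu,1)$ observations with sample mean $\bar Y_i$. Take $\mu=0$ under the null, $\mu=1$ under the working alternative, and $\mu=\theta$ under the true alternative. Then
\begin{equation}\label{gauss}
 \BF_i=\exp(n\bar Y_i-n/2),\qquad\BF_i^*=\exp(n\theta\bar Y_i-n\theta^2/2),
\end{equation}
and condition 1 holds. We take the prior on $\pi_0$ to be a point mass.

\begin{prop}\label{sharp}
In each of the following cases, the stated conclusion holds for some estimator $\hat\pi_0$ that satisfies condition 2, uniformly in $n$.
\begin{enumerate}
 \item[(a)] If $\theta=-1$ and $\pi_0=1/2$, then for every fixed $n$,
 \[
  \lim_{m\to\infty}\Pr(\BFDR\ge1-\alpha)=1.
 \]
 \item[(b)] If $\theta=2$, $\pi_0>\alpha$, and $\alpha=a/b$ with integers $0<a<b$, then
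 \[
  \liminf_{m\to\infty}\ \liminf_{n\to\infty}\ \Pr(\BFDR>\alpha)\ge\frac{1-\pi_0}{b-a}.
 \]
 \item[(c)] If $\theta=2$ and $\pi_0>\alpha$, then $\liminf_{n\to\infty}\FDR>\alpha$ for all sufficiently large $m$.
\end{enumerate}
\end{prop}

The constructions are given in Appendix D. For $\alpha<1/2$, part (a) shows that both forms of control fail when $m$ grows fast enough with $n$. Some restriction such as (\ref{limit}) is therefore necessary. Part (a) also disproves, for general estimators satisfying condition 2, the conjecture in \citet[Section 3.1]{Wen2013} that large samples can be dispensed with. Part (b) shows that the irrational levels are exactly those at which $\epsilon=0$ is always allowed in Proposition \ref{main}. Part (c) shows that the limit in Proposition \ref{main}(a) cannot be replaced by an eventual inequality $\FDR\le\alpha$.

The case $\theta=2$ also locates the gap in the original proof. That proof concludes that $1-\hat v_i\ge\Pr(Z_i=0\mid\Yva)$ with probability tending to one by comparing the limits of the two sides. For a true null both limits equal one, and no ordering follows. Display (\ref{rates}) below shows that in this example the ordering is eventually reversed for every true null.

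\section{Discussion}

In large samples, Wen's rule is robust because each false discovery uses up almost a full unit of the budget (\ref{budget}). Estimation of $\pi_0$ plays a small part, since our proof needs only $\Pr(\hat\pi_0\ge1/m)\rightsquigarrow1$. In particular, Proposition \ref{main} remains true for estimators that lie systematically below $\pi_0$.

For the same reason, the theorem cannot distinguish good estimators of $\pi_0$ from poor ones. That distinction matters when samples are modest and tests are numerous, as in genomics. Proposition \ref{sharp}(a) shows that the upper bound property alone does not suffice in that regime. The example uses a badly misspecified alternative and an estimator built for the purpose, so it does not settle when the particular estimators of \cite{Wen2013} give control at a fixed sample size.

\appendix

\section{Proof of Proposition \ref{main}}

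\begin{proof}
Let $G:=\{\hat\pi_0\ge1/m\}$. Since $1/m\le\pi_0$ for large $m$, condition 2 gives $\Pr(G^c\mid\pi_0)\rightsquigarrow0$, and hence $\Pr(G^c)\rightsquigarrow0$ by Fatou's lemma.

Fix $m$. The FDP is a fraction with denominator at most $m$. Let $\alpha_-\le\alpha<\alpha_+$ be consecutive such fractions, and put $B:=G\cap\{\FDP>\alpha_-\}$. On $B$, inequality (\ref{key}) gives $\alpha_+\le\FDP\le\alpha+mM$. By condition 1, $M\to0$ in probability, so $\Pr(B)\to0$ as $n\to\infty$. Part (a) now follows from
\[
 \FDR-\alpha\le\Pr(\FDP>\alpha)\le\Pr(G^c)+\Pr(B).
\]
Since $G$ is determined by $\Yva$, we have $\BFDR\le\alpha_-+\Pr(B\mid\Yva)$ on $G$. In both cases of (b), $\alpha+\epsilon>\alpha_-$, so Markov's inequality gives
\[
 \Pr\left(G\cap\{\BFDR>\alpha+\epsilon\}\right)\le\frac{\Pr(B)}{\alpha+\epsilon-\alpha_-}\to0\quad\mbox{as }n\to\infty.
\]
Adding $\Pr(G^c)$ proves (b).
\end{proof}

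For fixed $m$, each value of $\Zv$ has a positive probability that does not depend on $n$. The two limits in $n$ above therefore also hold conditionally on $\Zv$. Consequently the proposition remains valid when the data are sampled at a fixed $\pi_0$ while $\BFDR$ is computed under an arbitrary prior.

\section{Proof of Corollary \ref{exact}}

\begin{proof}
(a) Fix $m$ and keep the notation of Appendix A, where $\Pr(B)\to0$ was derived from condition 1 alone. If $\FDP>\alpha$ and $G$ fails, then $\Nc$ is non-empty and all Bayes factors are at least one. Hence
\[
 \Pr(\FDP>\alpha)\le\Pr(B)+\Pr(M\ge1)\to0.
\]
The set $\Nc$ is empty with probability $r=\E\{(1-\pi_0)^m\}>0$, and then $\FDP=0$. Thus $\limsup_n\FDR\le\alpha(1-r)<\alpha$.

(b) Fix $m\ge2$ and let $v_i:=\Pr(Z_i=1\mid\Yva)$. Since $\BFDR=\sum_{i\in R}(1-v_i)/(D\vee1)$,
\begin{equation}\label{diff}
 (D\vee1)(\BFDR-\FDP)=\sum_{j\in R\setminus\Nc}(1-v_j)-\sum_{i\in R\cap\Nc}v_i.
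\end{equation}
By Bayes' rule, $v_i/(1-v_i)$ equals $\BF_i^*$ times the odds of $Z_i=1$ given the data of the other tests. The probability of $Z_i=1$ given those data is an average of the finitely many values of $\Pr(Z_i=1\mid Z_l,\,l\ne i)$. These values lie in $(0,1)$ and do not depend on $n$. So the odds lie in $[1/K,K]$ for some $K\ge1$ that does not depend on $n$, and
\[
 v_i\ge\frac{\BF_i^*\wedge1}{2K},\qquad1-v_j\le\frac{K}{\BF_j^*}.
\]
Put $U:=\sum_{j\notin\Nc}(1-v_j)$. Condition (\ref{asym}) implies in particular that $\BF_j^*\to\infty$ given $Z_j=1$. It therefore shows that, with probability tending to one as $n\to\infty$, both $U\le\alpha$ and $U\le v_i$ for all $i\in\Nc$. On this event, $\BFDR\le\FDP$ by (\ref{diff}) if $R$ contains a true null, and $\BFDR\le U\le\alpha$ otherwise. Proposition \ref{main}(a) completes the proof.
\end{proof}

\section{Proof of Proposition \ref{finite}}

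\begin{proof}
By Jensen's inequality, $\FDR-\alpha\le\E(\BFDR-\alpha)_+\le\E(\FDP-\alpha)_+$. The variable $(\FDP-\alpha)_+$ is at most one and vanishes if $D=0$. On the event $\{\hat\pi_0\ge\pi_0,\ D\ge d\}$ we have $\hat v_i\le(\BF_i\wedge1)/\pi_0$, so (\ref{key}) gives
\[
 (\FDP-\alpha)_+\le\frac1d\sum_{i=1}^m\frac{1-Z_i}{\pi_0}\,(\BF_i\wedge1).
\]
Given $\pi_0$, the right-hand side has expectation $m\rho/d$.
\end{proof}

\section{Proof of Proposition \ref{sharp}}

\begin{proof}
As in Appendix B, let $v_i=\Pr(Z_i=1\mid\Yva)$. Here $v_i/(1-v_i)=\BF_i^*(1-\pi_0)/\pi_0$.

(a) Let $\hat\pi_0$ be $1+m^{-1}\sum_i\bar Y_i+m^{-1/4}$, truncated to $[0,1]$. For any $\pi_0$, the variables $1+\bar Y_i$ are independent, with mean $\pi_0$ and variance at most $5/4$. By Chebyshev's inequality,
\[
 \Pr\left(\pi_0\le\hat\pi_0\le\pi_0+2m^{-1/4}\right)\ge1-\tfrac54m^{-1/2},
\]
which gives condition 2.

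Now fix $n$ and $\pi_0=1/2$. The $\BF_i$ are i.i.d.\ and unbounded. So, with probability tending to one as $m\to\infty$, we have $1/2\le\hat\pi_0\le3/4$ and $\max_i\BF_i\ge3/\alpha$. On this event $\min_i(1-\hat v_i)\le\alpha$, and therefore $D\ge1$. Moreover, by (\ref{gauss}),
\[
 \frac{v_i}{1-v_i}\cdot\frac{\hat v_i}{1-\hat v_i}\le\BF_i^*\,\BF_i=e^{-n}<1,
\]
which means that $1-v_i>\hat v_i$. Averaging over $R$ and using (\ref{budget}) gives $\BFDR\ge1-\alpha$.

(b) Take $\hat\pi_0=1-1/m$ with $m\ge2$, which satisfies condition 2. Put $W_i=\sqrt n\,\bar Y_i$ for $i\in\Nc$ and $W_j=\sqrt n\,(2-\bar Y_j)$ for $j\notin\Nc$. For every $n$, the vector $W$ is standard normal and independent of $\Zv$, and all the $v_i$ and $\hat v_i$ are functions of $(n,\Zv,W)$. We may therefore hold $m$, $\Zv$ and $W$ fixed, with distinct $W_i$, and let $n\to\infty$. Write $\asymp$ for equality up to factors bounded away from zero and infinity. By (\ref{gauss}),
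\begin{equation}\label{rates}
\begin{aligned}
 \hat v_i&\asymp e^{-n/2+\sqrt nW_i},&\quad v_i&\asymp e^{-2n+2\sqrt nW_i}&\quad&(i\in\Nc),\\
 1-\hat v_j&\asymp e^{-3n/2+\sqrt nW_j},&1-v_j&\asymp e^{-2n+2\sqrt nW_j}&&(j\notin\Nc).
\end{aligned}
\end{equation}

Let $S=\sum_iZ_i$, and suppose that $1\le S\le(1-\alpha)m$. Put $k=\lfloor\alpha S/(1-\alpha)\rfloor$. This is the largest integer with $k\le\alpha(S+k)$, and $k\le m-S$. For large $n$, the $\hat v_i$ are distinct and the $S$ alternatives are ranked first. By the first column of (\ref{rates}), the sum of $1-\hat v_i$ over the top $S+l$ tests tends to $l$, and does so from below if $l\ge1$. Hence (\ref{budget}) eventually holds for $l=k$ and fails for every $l>k$. For large $n$, the rule thus rejects all the alternatives and exactly $k$ nulls, and
\begin{equation}\label{fdp}
 \FDP=\frac{k}{S+k}.
\end{equation}

If $q:=b-a$ divides $S$, then $k=aS/q$ and (\ref{fdp}) equals $\alpha$. Suppose in addition that the largest coordinate of $W$ belongs to an alternative, which has probability $S/m$ given $\Zv$. By the second column of (\ref{rates}), the corresponding term dominates all others in the identity (\ref{diff}). So $\BFDR>\FDP=\alpha$ for large $n$, and Fatou's lemma gives
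\[
 \liminf_{n\to\infty}\Pr(\BFDR>\alpha)\ge\E\left[\frac Sm\,I\{S\le(1-\alpha)m,\ q\mbox{ divides }S\}\right].
\]
As $m\to\infty$, $S/m\to1-\pi_0<1-\alpha$ in probability. Summing over the $q$-th roots of unity,
\[
 \Pr(q\mbox{ divides }S)=\frac1q\sum_{\omega^q=1}\{\pi_0+(1-\pi_0)\omega\}^m\to\frac1q.
\]
The lower bound therefore tends to $(1-\pi_0)/q$.

(c) The difference between the first two observations of the first test is ${\rm N}(0,2)$ and independent of $(\Zv,W)$. Use it to define an event $A$ of probability $m^{-1/2}$. Set $\hat\pi_0=0$ on $A$ and $\hat\pi_0=1-1/m$ otherwise; condition 2 still holds.

On $A$, every hypothesis is rejected, so $\E(\FDP\mid A)=\pi_0$. Off $A$, the derivation of (\ref{fdp}) applies, as it did not use the rationality of $\alpha$. Since $k+1>\alpha(S+k+1)$, the ratio in (\ref{fdp}) is at least $\alpha-1/S$. By Chebyshev's inequality, $(1-\pi_0)m/2\le S\le(1-\alpha)m$ outside an event of probability $O(1/m)$. Fatou's lemma now gives
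\[
 \liminf_{n\to\infty}\FDR\ge m^{-1/2}\pi_0+(1-m^{-1/2})\alpha-O(1/m).
\]
Because $\pi_0>\alpha$, this exceeds $\alpha$ for large $m$.
\end{proof}

\end{document}
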